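\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\hb}{\hat{\beta}}

\title{An elementary convergence analysis of Stein estimators for local
dependency exponential random graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a local dependency exponential random graph model, the maximum
pseudo-likelihood estimator arises from Stein's method of moments. Fischer,
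Reinert and Xu proved a concentration inequality, an explicit Wasserstein bound
and asymptotic normality for this estimator. Their proofs use peeling, chaining,
a concentration inequality for random fields and a central limit theorem of
Bonis. We give a short, self-contained proof of all three results. The
first-order condition for a minimum yields one deterministic inequality, which
controls the estimation error, the linearisation error and the effect of the
boundary of the parameter space. What remains is a normal approximation for
bounded independent vectors, which we prove by a second moment calculation. The
resulting bounds are smaller than the original ones, and asymptotic normality
holds under fewer assumptions.
\end{abstract}

\noindent\textbf{Keywords:} Local dependency exponential random graph model;
maximum pseudo-likelihood estimation; self-concordance; Stein's method

\section{Introduction}

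Exponential random graph models describe a network through a few summary
statistics. Inference for them is hard, because the edges are dependent and the
normalising constant can rarely be computed. The local dependency exponential
random graph model (LERGM) of \cite{SH15} addresses the first difficulty by
splitting the network into independent subgraphs with common parameters. For
maximum likelihood estimation in this model, concentration is studied in
\cite{SS20}, and rates and normal approximation in \cite{St26}. The second
difficulty is avoided by the pseudo-likelihood of \cite{Be74}; see \cite{SS26}
for consistency results for random graphs with a growing number of parameters.

Fischer, Reinert and Xu \cite{FRX} derive the maximum pseudo-likelihood
estimator for the LERGM as a Stein estimator. Their main results are a
concentration inequality, an explicit bound on the Wasserstein distance to the
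normal distribution, and asymptotic normality
\cite[Theorems 4.7, 4.11 and 4.19]{FRX}. For the first, they cut the parameter
space into dyadic shells and control the objective function uniformly on each
shell. This takes the coupling inequality of \cite{CCKR07}, a bound on the
coupling matrix from \cite{St26}, a chaining inequality from \cite{VW23} and an
entropy integral. The second combines a Taylor expansion with the central limit
theorem of \cite{Bo20}. The third has a separate proof by tightness, under an
additional assumption on the gradient at the estimator. We know of no other
proof of these theorems.

In this paper we prove all three without these tools. No uniform control of the
objective function is needed, as the first-order condition bounds every error
term by sums over independent subgraphs which do not involve the estimator.
Their second moments give concentration, and they also reduce the Wasserstein
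bound to a normal approximation for a sum of bounded independent vectors. We
prove this approximation directly. Asymptotic normality then follows by
inserting the first bound into the second. No result from the literature is used
in the proofs.

Several of the ideas are known from other settings. Comparing the gradient of a
pseudo-likelihood at the true parameter with its curvature is the usual route to
consistency in Ising models \cite{Ch07,BM18,DDP19}. The use of
$|\sigma''|\le\sigma'$ for the sigmoid function $\sigma$ comes from Bach's
self-concordant analysis of logistic regression \cite{Ba10}, and Lemma
\ref{lem:key}(iii) below is a variant of an inequality in
\cite[Appendix B]{Ba14}. Wasserstein bounds for estimators are reduced to bounds
for the gradient in \cite{AG21,BF21}; the general reduction in \cite{BF21} loses
a logarithmic factor and has unspecified constants. The statement of our normal
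approximation, Lemma \ref{lem:clt}, is not new either. Its order is that of
\cite{Bo20}, and \cite[Corollary 2.1]{FSWW26} gives the same bound in the
stronger Wasserstein-2 distance. Our proof follows the interpolation scheme of
\cite{Bo20} and, like \cite{FK22}, exploits the symmetry of an exchangeable
pair. It is short because we move to the midpoint of the pair by a Gaussian
change of measure, so that a closed formula replaces the Hermite expansions of
\cite{Bo20,FSWW26}.

Section \ref{sec:model} recalls the model and Section \ref{sec:stein} the
estimator. Section \ref{sec:conv} starts with the deterministic inequality and
then derives the three theorems, comparing each with its counterpart in
\cite{FRX}. The normal approximation for independent vectors is proved in the
Appendix.

\section{The local dependency exponential random graph model}\label{sec:model}

We use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a
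matrix. For a random vector or matrix $Y$ we put $\|Y\|_2=\E[\|Y\|^2]^{1/2}$.
The function $\sigma(t)=1/(1+e^{-t})$ satisfies
\begin{align}\label{eq:sigma}
 \sigma'(t)=\sigma(t)(1-\sigma(t))=\frac{1}{e^t+2+e^{-t}}\le\frac14,
 \qquad |\sigma''|=|1-2\sigma|\,\sigma'\le\sigma'.
\end{align}

Let a finite vertex set be partitioned into blocks $A_1,\dots,A_K$, and let
$M=\max_k|A_k|$. For $k\le l$, let $E_{k,l}$ be the set of possible undirected
edges, without loops, between $A_k$ and $A_l$. A graph is a vector $x=(x_m)$ of
edge indicators, and its subgraphs are $x_{k,l}=(x_m)_{m\in E_{k,l}}$. We write
$\Delta_mf(x)$ for the value of $f$ with $x_m$ set to $1$ minus its value with
$x_m$ set to $0$.

\begin{Definition}[LERGM, \cite{SH15}]
Let $d_1,d_2\ge1$, and let $s_{k,l}$ be a function on $\{0,1\}^{E_{k,l}}$ with
values in $\R^{d_1}$ if $k=l$ and in $\R^{d_2}$ if $k<l$. A random graph $\X$
follows the LERGM with parameter $(\bs_W,\bs_B)\in\R^{d_1+d_2}$ if
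\begin{align*}
 \mathbb{P}(\X=x)\propto\exp\Big(\sum_k\langle\bs_W,s_{k,k}(x_{k,k})\rangle
 +\sum_{k<l}\langle\bs_B,s_{k,l}(x_{k,l})\rangle\Big).
\end{align*}
\end{Definition}

As the density factorises, the subgraphs $\X_{k,l}$ are independent. The
within-block and the between-block parameter are estimated separately, and the
following notation covers both cases.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccccc}
 & $\bs$ & $d$ & $\mathcal I$ & $N=|\mathcal I|$ & $\mu$\\ \hline
 within blocks & $\bs_W$ & $d_1$ & $\{(k,k):1\le k\le K\}$ & $K$ & $\binom M2$\\
 between blocks ($K\ge2$) & $\bs_B$ & $d_2$ & $\{(k,l):1\le k<l\le K\}$
 & $\binom K2$ & $M^2$
\end{tabular}
\end{center}
From now on we fix either row. We then have $N\ge K/2$ independent subgraphs
$\X_j$, $j\in\mathcal I$, with $|E_j|\le\mu\le M^2$.

\section{Stein's method of moments}\label{sec:stein}

For $m\in E_j$ let $z_m=\Delta_ms_j(\X_j)$. This vector does not depend on the
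indicator $X_m$, and the form of the density gives
\begin{align}\label{eq:cond}
 \mathbb{P}(X_m=1\mid X_{m'},\,m'\ne m)=\sigma(\langle\bs,z_m\rangle).
\end{align}
Applying the Glauber dynamics Stein operator of \cite{RR19} to the statistics
$s_j$, as in \cite{FRX}, leads to the estimating function
\begin{align*}
 g(\beta)=\sum_{j\in\mathcal I}g_j(\beta),\qquad
 g_j(\beta)=\sum_{m\in E_j}\big(\sigma(\langle\beta,z_m\rangle)-X_m\big)z_m .
\end{align*}
By \eqref{eq:cond} we have the Stein identity $\E[g_j(\bs)]=0$. With $\sum_m$
denoting the sum over all $m\in E_j$ and $j\in\mathcal I$, the function $g$ is
the gradient of the negative log-pseudo-likelihood
\begin{align*}
 G(\beta)=\sum_m\Big(\log\big(1+e^{\langle\beta,z_m\rangle}\big)
 -X_m\langle\beta,z_m\rangle\Big).
\end{align*}
This is the function $G_W$ or $G_B$ of \cite{FRX}.

\begin{Definition}[{\cite[Definition 4.3]{FRX}}]
Fix $R>0$. A Stein estimator $\hb$ is a minimiser of $G$ over the ball
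$\Theta=\{\beta\in\R^d:\|\beta\|\le R\}$.
\end{Definition}

A minimiser exists by compactness. If there are several, our results hold for
every rule of choosing one.

\section{Convergence analysis}\label{sec:conv}

The bounds below hold for a single graph. For limit statements we take a
sequence of models indexed by $n$, in which the blocks and the statistics may
vary, while $d$, $\bs$, $R$ and the constants $L,C,\xi,\zeta$ in the assumptions
stay fixed. We suppress the index $n$. The following are Assumptions 4.2, 4.4
and 4.5 of \cite{FRX}.

\begin{Assumption}\label{ass:int}
The true parameter is an interior point of $\Theta$, so that
$\eta:=R-\|\bs\|>0$.
\end{Assumption}

\begin{Assumption}\label{ass:growth}
For some $L,C\ge0$ we have $\|\Delta_ms_j(x)\|\le D:=LM^C$ for all
$j\in\mathcal I$, $m\in E_j$ and $x\in\{0,1\}^{E_j}$.
\end{Assumption}

\begin{Assumption}\label{ass:xi}
For some $\xi>0$ we have
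$\lambda_{\min}\big(\sum_{m\in E_j}\E[z_mz_m^\top]\big)\ge\xi$ for all
$j\in\mathcal I$.
\end{Assumption}

We write
\begin{align*}
 u=\hb-\bs,\qquad S=\sum_mz_mz_m^\top,\qquad
 H=\sum_m\sigma'(\langle\bs,z_m\rangle)z_mz_m^\top,
\end{align*}
so that $H$ is the Hessian of $G$ at $\bs$. Each of $g(\bs)$, $S$ and $H$ is a
sum of $N$ independent terms, one for each subgraph. Under Assumption
\ref{ass:growth} these terms have Euclidean or Frobenius norm at most $\mu D$,
$\mu D^2$ and $\mu D^2/4$, respectively. Variances add, and the Frobenius norm
dominates the spectral norm. Hence
\begin{align}\label{eq:mom}
 \|g(\bs)\|_2\le\sqrt N\mu D,\qquad
 \|S-\E S\|_2\le\sqrt N\mu D^2,\qquad
 \|H-\E H\|_2\le\tfrac14\sqrt N\mu D^2 .
\end{align}

The next lemma holds for every realisation of the graph. Part (i) bounds a
quantity $J$ from above, and parts (ii) and (iii) show that $J$ controls both
the estimation error and the linearisation error.

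\begin{Lemma}\label{lem:key}
Let Assumptions \ref{ass:int} and \ref{ass:growth} hold, and put
$J=\langle u,g(\hb)-g(\bs)\rangle$. Then
\begin{itemize}
 \item[(i)] $J+\eta\|g(\hb)\|\le\|u\|\,\|g(\bs)\|$;
 \item[(ii)] $0\le\sigma'(RD)\langle u,Su\rangle\le J$;
 \item[(iii)] $\|g(\hb)-g(\bs)-Hu\|\le DJ$.
\end{itemize}
\end{Lemma}

\begin{proof}
As $\hb$ minimises $G$ over the convex set $\Theta$, we have
$\langle g(\hb),\hb-\beta\rangle\le0$ for all $\beta\in\Theta$. Take
$\beta=\bs-\eta v$, where $v$ is a unit vector with
$\langle g(\hb),v\rangle=\|g(\hb)\|$. This gives
$\langle g(\hb),u\rangle+\eta\|g(\hb)\|\le0$. Subtracting
$\langle g(\bs),u\rangle$ from both sides proves (i).

Let $a_m=\langle\bs,z_m\rangle$ and $t_m=\langle u,z_m\rangle$. By the mean
value theorem, $\sigma(a_m+t_m)-\sigma(a_m)=\sigma'(b_m)t_m$ for some $b_m$
between $a_m$ and $a_m+t_m=\langle\hb,z_m\rangle$. Therefore
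\begin{align*}
 J=\sum_m\sigma'(b_m)t_m^2,\qquad
 g(\hb)-g(\bs)-Hu=\sum_m\big(\sigma'(b_m)-\sigma'(a_m)\big)t_mz_m .
\end{align*}
Since $|b_m|\le RD$, we have $\sigma'(b_m)\ge\sigma'(RD)$, which gives (ii).
Since $|\sigma''|\le\sigma'$ and $\sigma$ is increasing,
\begin{align*}
 |\sigma'(b_m)-\sigma'(a_m)|\le|\sigma(b_m)-\sigma(a_m)|
 \le|\sigma(a_m+t_m)-\sigma(a_m)|=\sigma'(b_m)|t_m|,
\end{align*}
which gives (iii).
\end{proof}

\subsection{Concentration bounds}

\begin{Theorem}\label{thm:conc}
Under Assumptions \ref{ass:int}, \ref{ass:growth} and \ref{ass:xi},
\begin{align}\label{eq:rms}
 \|\hb-\bs\|_2\le\frac{4\mu De^{RD}}{\xi\sqrt N}.
\end{align}
In particular, for every $P\ge1$, with probability at least $1-1/P$,
\begin{align}\label{eq:tail}
 \|\hb-\bs\|\le\frac{6L}{\xi}\,\frac{\sqrt P}{\sqrt K}\,M^{2+C}\exp(RLM^C).
\end{align}
\end{Theorem}

\begin{proof}
By Assumption \ref{ass:xi}, Lemma \ref{lem:key}(i)--(ii) and $\|u\|\le2R$,
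\begin{align*}
 N\xi\|u\|^2\le\langle u,Su\rangle+\|S-\E S\|\,\|u\|^2
 \le\|u\|\bigg(\frac{\|g(\bs)\|}{\sigma'(RD)}+2R\,\|S-\E S\|\bigg).
\end{align*}
So $N\xi\|u\|$ is at most the expression in brackets, and \eqref{eq:sigma} and
\eqref{eq:mom} give
\begin{align*}
 N\xi\|u\|_2\le\sqrt N\mu D\big(e^{RD}+2+e^{-RD}+2RD\big)
 \le4\sqrt N\mu De^{RD},
\end{align*}
where we used $1+RD\le e^{RD}$. This is \eqref{eq:rms}. Markov's inequality for
$\|u\|^2$, with $\mu\le M^2$ and $N\ge K/2$, gives \eqref{eq:tail}.
\end{proof}

\begin{Remark}
The bound in \cite[Theorem 4.7]{FRX} is $TPK^{-1/2}M^{5+C}\exp(RLM^C)$, with $T$
independent of $n$. It follows from \eqref{eq:tail} with $T=6L/\xi$, which is
also smaller than the explicit constants in \cite[Remark 4.9]{FRX}. Between
blocks, \eqref{eq:rms} improves the rate in $K$ from $K^{-1/2}$ to $K^{-1}$.
\end{Remark}

\subsection{Asymptotic normality}\label{sec:normal}

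We standardise as in \cite{FRX}. Let
\begin{align*}
 \Upsilon=\min_{j\in\mathcal I}\lambda_{\min}\big(\E[g_j(\bs)g_j(\bs)^\top]\big).
\end{align*}
We suppose that $\Upsilon>0$, since otherwise the Wasserstein bound of
\cite{FRX} is void, and put
\begin{align*}
 \Gamma=\E[g(\bs)g(\bs)^\top],\qquad Q=\Gamma^{-1/2}\,\E H,\qquad
 \rho=\frac{\mu D}{\sqrt\Upsilon}.
\end{align*}
The vectors $g_j(\bs)$ are independent, centred and bounded by $\mu D$ in norm,
so that
\begin{align}\label{eq:gamma}
 \|\Gamma^{-1/2}\|\le(N\Upsilon)^{-1/2}\qquad\text{and}\qquad\rho\ge1.
\end{align}
Let $Z\sim N(0,I_d)$. The Wasserstein distance $d_{W_1}(U,V)$ is the supremum of
$|\E h(U)-\E h(V)|$ over all $1$-Lipschitz functions $h:\R^d\to\R$. It is at
most $\E\|U-V\|$.

\begin{Theorem}\label{thm:wass}
Let Assumptions \ref{ass:int} and \ref{ass:growth} hold, and put
$\mathcal R=\|\Gamma^{-1/2}\|\,\E\|g(\hb)\|$. Then
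\begin{align}\label{eq:wass}
 d_{W_1}\big(Q(\hb-\bs),Z\big)\le\frac{4\sqrt d\,\rho}{\sqrt N}
 +\frac54\rho D\,\|\hb-\bs\|_2+\mathcal R,
\end{align}
and $\mathcal R\le\rho\,\eta^{-1}\|\hb-\bs\|_2$.
\end{Theorem}

\begin{proof}
Let $U=-\Gamma^{-1/2}g(\bs)$. By \eqref{eq:gamma} this is a sum of independent
centred vectors of norm at most $\rho/\sqrt N$, and its covariance matrix is
$I_d$. Lemma \ref{lem:clt} gives $d_{W_1}(U,Z)\le4\sqrt d\,\rho/\sqrt N$. Next,
\begin{align*}
 \Gamma^{1/2}(Qu-U)=g(\hb)-\big(g(\hb)-g(\bs)-Hu\big)-(H-\E H)u .
\end{align*}
By Lemma \ref{lem:key}(iii) and (i), the right-hand side has norm at most
\begin{align*}
 \|g(\hb)\|+\|u\|\big(D\|g(\bs)\|+\|H-\E H\|\big).
\end{align*}
The Cauchy--Schwarz inequality, \eqref{eq:mom} and \eqref{eq:gamma} now give
$\E\|Qu-U\|\le\mathcal R+\frac54\rho D\|u\|_2$, and \eqref{eq:wass} follows.
Finally, as $J\ge0$, Lemma \ref{lem:key}(i) gives
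$\eta\,\E\|g(\hb)\|\le\sqrt N\mu D\|u\|_2$ in the same way. With
\eqref{eq:gamma}, this is the bound on $\mathcal R$.
\end{proof}

Weakening \eqref{eq:wass} gives both inequalities of \cite[Theorem 4.11]{FRX},
with their constants.

\begin{Corollary}\label{cor:frx}
Let Assumptions \ref{ass:int} and \ref{ass:growth} hold. Put
$c=\big(8+\sum_{k\ge1}\frac{4^k}{k\,k!}\big)^{1/2}+\sqrt2$, and let $\kappa=1$
within blocks and $\kappa=4$ between blocks. Then
\begin{align*}
 d_{W_1}(Qu,Z)\le{}&\frac{c\,\kappa\,d^{3/4}L^2}{\min\{\Upsilon,\Upsilon^{3/4}\}}
 \frac{M^{3C+6}}{\sqrt K}\\
 &+\frac1{\sqrt{K\Upsilon}}\Big(\|H-\E H\|_2\,\|u\|_2
 +\frac{d_1^2}{20}K\mu L^3M^{3C}\|u\|_2^2\Big)+\mathcal R .
\end{align*}
\end{Corollary}

\begin{proof}
In \eqref{eq:wass}, use $N\ge K/2$ and the inequality
$\frac54y\le\frac{8}{\sqrt K}+\frac{\sqrt K}{20}y^2$ with $y=D\|u\|_2$. As
$4\sqrt2+8<14$, we obtain
\begin{align*}
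 d_{W_1}(Qu,Z)\le\frac{14\sqrt d\,\rho}{\sqrt K}
 +\frac{1}{\sqrt{K\Upsilon}}\,\frac{K\mu D^3}{20}\|u\|_2^2+\mathcal R .
\end{align*}
The claim follows from $14<4c$ and
$4\rho\le4\rho^2\le\kappa L^2M^{2C+4}/\Upsilon$, since $d,d_1,M\ge1$.
\end{proof}

For the limit theorem we add Assumption 4.16 of \cite{FRX}.

\begin{Assumption}\label{ass:zeta}
For some $\zeta>0$ we have $\Upsilon\ge\zeta$ for all $n$.
\end{Assumption}

\begin{Theorem}\label{thm:limit}
Under Assumptions \ref{ass:int}, \ref{ass:growth}, \ref{ass:xi} and
\ref{ass:zeta},
\begin{align*}
 d_{W_1}\big(Q(\hb-\bs),Z\big)=O\big(N^{-1/2}M^{4+3C}\exp(RLM^C)\big),
\end{align*}
with a constant independent of $n$. If this rate tends to zero as $n\to\infty$,
then $Q(\hb-\bs)$ converges in distribution to $N(0,I_d)$.
\end{Theorem}

\begin{proof}
Insert \eqref{eq:rms} and $\rho\le LM^{2+C}/\sqrt\zeta$ into the two bounds of
Theorem \ref{thm:wass}. Convergence in $d_{W_1}$ implies convergence in
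distribution.
\end{proof}

\begin{Remark}
Theorem \ref{thm:limit} contains \cite[Theorem 4.19]{FRX}, which requires the
stronger condition $K^{-1/2}M^{14+5C}\exp(2RLM^C)\to0$. That theorem also
assumes that $\Gamma^{-1/2}g(\hb)\to0$ in probability
\cite[Assumption 4.18]{FRX}. Here this is a consequence of the bound on
$\mathcal R$.
\end{Remark}

\begin{Remark}
Although it is not needed for the results of \cite{FRX}, the same argument
allows the blocks to grow polynomially in $K$, and it does so without Assumption
\ref{ass:xi}. For a unit vector $v$, the Cauchy--Schwarz inequality and
\eqref{eq:cond} give
\begin{align*}
 \Upsilon\le\E\big[\langle v,g_j(\bs)\rangle^2\big]
 \le\mu\sum_{m\in E_j}
 \E\big[\sigma'(\langle\bs,z_m\rangle)\langle v,z_m\rangle^2\big].
\end{align*}
Hence $\lambda_{\min}(\E H)\ge N\Upsilon/\mu$. Lemma \ref{lem:key}(iii) gives
$\langle u,Hu\rangle\le(1+2RD)J$. Repeating the proof of Theorem \ref{thm:conc}
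with $H$ in place of $S$, we find
\begin{align*}
 \frac{N\Upsilon}{\mu}\|u\|\le(1+2RD)\|g(\bs)\|+2R\|H-\E H\|,
 \qquad\text{so}\qquad
 \|u\|_2\le\frac{\mu^2D\,(1+\frac52RD)}{\Upsilon\sqrt N}.
\end{align*}
Under Assumptions \ref{ass:int}, \ref{ass:growth} and \ref{ass:zeta}, Theorem
\ref{thm:wass} therefore yields $d_{W_1}(Qu,Z)=O(N^{-1/2}M^{6+4C})$.
\end{Remark}

\appendix

\section{An auxiliary result for Section \ref{sec:normal}}

\begin{Lemma}\label{lem:clt}
Let $Y_1,\dots,Y_N$ be independent centred random vectors in $\R^d$ with
$\|Y_j\|\le\delta$, and suppose that $U=\sum_jY_j$ has covariance matrix $I_d$.
Then $d_{W_1}(U,Z)\le4\sqrt d\,\delta$.
\end{Lemma}

\begin{proof}
Let $Y'=(Y_j')$ be a copy of $Y=(Y_j)$, with $Y$, $Y'$ and $Z$ independent. As
$\E\|U-Z\|\le\sqrt{2d}$, we may assume that $\delta=\sin\theta_0$ for some
$\theta_0\in(0,\pi/2)$. Let $h$ be $1$-Lipschitz; by uniform approximation we
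may take $h$ smooth. Put
\begin{align*}
 U_\theta=U\cos\theta+Z\sin\theta,\qquad\varphi(\theta)=\E h(U_\theta).
\end{align*}
We have to bound $|\varphi(\pi/2)-\varphi(0)|$. Fix $\theta\in[\theta_0,\pi/2]$
and let $t=\cot\theta$. Then $t\delta\le1$ and
\begin{align}\label{eq:deriv}
 \varphi'(\theta)=\sin\theta\;\E\langle\nabla h(U_\theta),tZ-U\rangle .
\end{align}

We first replace $tZ-U$ by a small vector. Let $V_j=(Y_j'-Y_j)/2$. These vectors
are independent and symmetric, with $\|V_j\|\le\delta$, and their covariance
matrices $\Lambda_j$ sum to $I_d/2$. Given $Y$ and $Y'$, the weight
\begin{align*}
 \ell_j=\exp\big(t\langle V_j,Z\rangle-t^2\|V_j\|^2/2\big)
\end{align*}
is the likelihood ratio which shifts the mean of $Z$ to $tV_j$. Thus
\begin{align*}
 \E\big[\ell_j\langle\nabla h(U_\theta),V_j\rangle\big]
 =\E\big\langle\nabla h\big((U+V_j)\cos\theta+Z\sin\theta\big),V_j\big\rangle=0,
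\end{align*}
because exchanging $Y_j$ and $Y_j'$ fixes $U+V_j$ and changes the sign of $V_j$.
Moreover $\E[2\sum_jV_j\mid Y,Z]=-U$. Hence \eqref{eq:deriv} remains true with
$tZ-U$ replaced by
\begin{align*}
 \tau=tZ-2\sum_j(\ell_j-1)V_j,
\end{align*}
and so $|\varphi'(\theta)|\le\|\tau\|_2\sin\theta$.

Next we compute the second moment of $\tau$. Let
$c_{ij}=\langle V_i,V_j\rangle$. Given $Y$ and $Y'$, the means of $(\ell_j-1)Z$
and $(\ell_i-1)(\ell_j-1)$ are $tV_j$ and $e^{t^2c_{ij}}-1$. As
$\sum_j\E c_{jj}=d/2$, expanding the square gives
\begin{align}\label{eq:tau}
 \|\tau\|_2^2=t^2d-2t^2d+4\sum_{i,j}\E\big[c_{ij}(e^{t^2c_{ij}}-1)\big].
\end{align}
Here $|t^2c_{ij}|\le t^2\delta^2\le1$. Since $e^y-1\le2y$ on $[0,1]$, the terms
with $i=j$ contribute at most $4dt^2\delta^2$ to \eqref{eq:tau}. For $i\ne j$
the variable $c_{ij}$ is symmetric, and $y\sinh y\le y^2+y^4/4$ on $[-1,1]$, so
\begin{align*}
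 \E\big[c_{ij}(e^{t^2c_{ij}}-1)\big]=\E\big[c_{ij}\sinh(t^2c_{ij})\big]
 \le\big(t^2+t^6\delta^4/4\big)\E[c_{ij}^2].
\end{align*}
Also $\sum_{i\ne j}\E[c_{ij}^2]=\sum_{i\ne j}\operatorname{tr}(\Lambda_i\Lambda_j)
\le\operatorname{tr}\big((\sum_j\Lambda_j)^2\big)=d/4$. The terms $t^2d$ in
\eqref{eq:tau} therefore cancel, leaving
\begin{align*}
 \|\tau\|_2^2\le d\big(4t^2\delta^2+t^6\delta^4/4\big)
 \le d\,t^2\big(2\delta+t^2\delta^2/2\big)^2 .
\end{align*}

It remains to integrate. Using $t\sin\theta=\cos\theta$ and $t\le1/\sin\theta$,
\begin{align*}
 |\varphi(\pi/2)-\varphi(\theta_0)|
 \le\sqrt d\int_{\theta_0}^{\pi/2}
 \Big(2\delta+\frac{\delta^2}{2\sin^2\theta}\Big)\cos\theta\,d\theta
 \le\frac52\sqrt d\,\delta .
\end{align*}
On the initial interval,
\begin{align*}
 |\varphi(\theta_0)-\varphi(0)|\le\|U_{\theta_0}-U\|_2
 =\sqrt{2d(1-\cos\theta_0)}\le\sqrt{2d}\,\delta .
\end{align*}
As $\frac52+\sqrt2<4$, the proof is complete.
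\end{proof}

\end{document}
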